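# Folded Mediators: When Aligned Autoencoders Preserve Natural Direct and Indirect Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When a mediator is seen only through many noisy measurements, its effect is often estimated from a learned code. MediEncoder trains this code with an alignment penalty that rewards predictability from treatment and covariates. Its inferential theory assumes that the latent mediator can be read back from the code. We ask whether the penalty is compatible with that assumption. With a Lipschitz bound on the decoder and a sufficiently wide bottleneck, we solve the population problem: the optimal code is a Markov resolvent applied to the loading function. For linear loadings and additive mediator noise with a smooth, Gaussian-bounded density, this code preserves natural effects in every structural model **if and only if the mediator is scalar and the noise is log-concave**. In all other cases, including Gaussian noise in two dimensions, every finite grid of positive alignment weights fails in some randomized experiment. We also determine the worst-case bias at weight $\tau$. If covariates do not affect the mediator and the outcome is linear, alignment multiplies the indirect effect by a factor between $1$ and $1+\tau$, and both bounds are sharp.

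***Keywords:*** Causal Mediation; Factor Models; Autoencoder; Alignment; Log-Concavity

## 1 Introduction

Natural direct and indirect effects divide a treatment effect according to whether it passes through a mediator (Pearl, 2001; Imai et al., 2010). In molecular studies the mediator is often a latent process, observed through thousands of measurements. The analyst compresses these into a code and applies a mediation estimator to the code. If the code merges mediator values that differ in their relation to treatment, the estimand can change, and a robust second stage does not restore it.

Bo, Mukherjee and Ghassami (2026) proposed MediEncoder for this setting. It adds to the usual reconstruction losses a term that makes the mediator code predictable from the treatment and the covariate code. Their asymptotic theory requires the code to approximate a left-invertible function of the latent mediator. They derive this from a stability property of the objective, which is itself assumed. Later work proves validity for linear projections without alignment (Yadav et al., 2026) and analyzes the bias of codes that discard confounders (Cao, 2026); see Appendix A. None of these results says what the aligned objective learns.

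There is a reason to ask. Alignment penalizes the variation of the mediator given treatment and covariates. This is the same variation that identifies the effect of the mediator on the outcome. Shrinking it is harmless if the shrinkage is one-to-one. We show that the optimal shrinkage can instead fold the mediator space onto itself, even when exact reconstruction is available.

We make four contributions. **(i)** We find the limit of all near-minimizers of the aligned objective, up to a rigid motion (Theorem 3.2). **(ii)** For linear loadings, we characterize the Gaussian-bounded noise laws under which this limit always preserves natural effects (Theorem 4.2). **(iii)** We obtain the sharp worst-case bias, and an exact inflation law for linear outcomes (Theorem 4.4). **(iv)** We give an explicit range of safe weights, and a polynomial loading under which alignment erases an entire factor (Propositions 4.5 and 5.1).

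## 2 Model Description

Let $A\in\{0,1\}$ be the treatment and $Y$ the outcome. Let $f_X$ be a vector of latent covariates and $f_M\in\mathbb R^d$ the latent mediator. Write $V=(A,f_X)$ and $\mu_1(x,m)=\mathbb E[Y\mid A=1,f_X=x,f_M=m]$.

**Assumption 2.1 (Positivity).** We have $0<\Pr(A=1\mid f_X)<1$, and $f_M$ has a positive density on $\mathbb R^d$ given $V$.

Under consistency and sequential exchangeability, the cross-world mean and the natural indirect effect are

$$\theta_0=\mathbb E\big[\mathbb E\{\mu_1\mid A=0,f_X\}\big],\qquad \mathrm{NIE}=\mathbb E\big[\mathbb E\{\mu_1\mid A=1,f_X\}\big]-\theta_0 .$$

The total effect does not involve the mediator. An error in the indirect effect therefore produces the opposite error in the direct effect.

We observe $X\in\mathbb R^p$ and $M\in\mathbb R^q$ in place of the factors, with $M$ divided by $\sqrt q$. Limits are taken as $p,q\to\infty$ with the law of $(Y,A,f_X,f_M)$ fixed.

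**Assumption 2.2 (Measurement).** Given $f_X$, the vector $X$ is independent of $(Y,A,f_M)$. Moreover,

$$M=\Gamma\,\Phi(f_M)+u_M,\qquad \Gamma^\top\Gamma=I_r,$$

where $\Phi:\mathbb R^d\to\mathbb R^r$ is a fixed injective Borel map with $\mathbb E\|\Phi(f_M)\|^2<\infty$. The error $u_M$ is centered Gaussian and independent of all other variables, and $\|\mathrm{Cov}(u_M)\|_{\rm op}\le\sigma^2/q$.

Thus the loadings may be nonlinear, but they span an $r$-dimensional space. Linear loadings correspond to $\Phi(m)=m$.

## 3 The Population MediEncoder

For a given covariate encoder $g_X$, the mediator part of the MediEncoder loss is

$$\lambda_2\,\mathbb E\|M-h(g(M))\|^2+\lambda_3\,\mathbb E\|g(M)-g_{XM}(A,g_X(X))\|^2 .$$

Here $g:\mathbb R^q\to\mathbb R^k$ is the encoder, $h$ the decoder and $g_{XM}$ the cross-factor network. A joint near-minimizer of the full loss nearly minimizes this part for its own $g_X$.

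**Fixing the scale.** Replacing $(g,g_{XM},h)$ by $(\varepsilon g,\varepsilon g_{XM},h(\cdot/\varepsilon))$ preserves the reconstruction and multiplies the alignment term by $\varepsilon^2$. Alignment therefore has no effect on the infimum unless the scale is controlled. Bo et al. train finite networks with weight decay. We idealize this control by requiring $h$ to be $L$-Lipschitz, and allow all measurable $g$ and $g_{XM}$. After rescaling the code and subtracting a constant, the objective becomes

$$\mathcal L=\mathbb E\|M-h(g(M))\|^2-\mathbb E\|u_M\|^2+\tau\,\mathbb E\|g(M)-g_{XM}(A,g_X(X))\|^2,\tag{3.1}$$

where $\mathrm{Lip}(h)\le1$ and $\tau=\lambda_3/(\lambda_2L^2)$. We hold $k$ and $\tau>0$ fixed, so that both terms matter in the limit. We grant that the covariate encoder succeeds.

**Assumption 3.1.** There are measurable maps $\zeta$, depending on $p$, such that $\zeta(g_X(X))\to f_X$ in probability.

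**The resolvent code.** Define

$$KF(m)=\mathbb E\big[\mathbb E\{F(f_M)\mid V\}\,\big|\,f_M=m\big].$$

This Markov operator draws $V$ given the mediator, and then draws a new mediator given $V$. With $s=\tau/(1+\tau)$, put

$$G=(1-s)\sum_{j\ge0}s^jK^j\Phi .\tag{3.2}$$

Since $K$ is an $L_2$ contraction, $G$ is the unique square-integrable solution of

$$\Phi=(1+\tau)G-\tau KG .\tag{3.3}$$

**Theorem 3.2.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold and $k\ge r$. Along any sequence with $\mathcal L-\inf\mathcal L\to0$,*

$$h(g(M))-\Gamma G(f_M)\to0\ \text{ in }L_2,\qquad g(M)-QG(f_M)-c\to0\ \text{ in probability},$$

*for some sequences of vectors $c$ and $k\times r$ matrices $Q$ with $Q^\top Q=I_r$. If $u_M=0$ and $f_X$ is a function of $g_X(X)$, then minimizers exist, and each satisfies $g(M)=QG(f_M)+c$ almost surely.*

Surplus coordinates thus carry nothing in the limit. Any uniformly Lipschitz nuisance fit sees the mediator only through $G=G(f_M)$. The mediation formula evaluated at this code gives

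$$\theta_\tau=\mathbb E\big[\mathbb E\{\mathbb E(Y\mid A=1,f_X,G)\mid A=0,f_X\}\big],\qquad \mathrm{NIE}_\tau=\mathrm{NIE}+\theta_0-\theta_\tau .$$

**Remark 3.3.** Assumption 4.2 of Bo et al. requires $g(M)-\nu(f_M)\to0$ for a map $\nu$ with a Lipschitz left inverse. By Theorem 3.2, this makes $f_M$ a limit in probability of functions of $G$, and hence a function of $G$. The same holds if $\nu$ varies along the sequence and the Lipschitz constants stay bounded. So whenever $G$ loses information, that assumption fails for every near-minimizing sequence.

## 4 Theoretical Analysis

We first consider the additive structural equation that motivates alignment, with a common noise law in the two arms:

$$f_M=S+U,\qquad S=\mu_A^*(f_X),\qquad U\text{ independent of }V.\tag{4.1}$$

**Assumption 4.1.** The noise $U$ is centered, and its density $\varphi$ is continuously differentiable with $0<\varphi(u)\le Ce^{-c\|u\|^2}$ for some $C,c>0$.

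This covers Gaussian laws and their finite mixtures. Our main result is the following dichotomy.

**Theorem 4.2.** *Consider model (4.1) with linear loadings, under Assumptions 2.1 and 4.1.*

*(a) Suppose $d=1$ and $\varphi$ is log-concave. Then for every $\tau>0$, every law of $V$ and all bounded $\mu_0^*,\mu_1^*$, the map $G$ has a $(1+\tau)$-Lipschitz inverse. Hence $\theta_\tau=\theta_0$ for every outcome.*

*(b) Suppose $d\ge2$, or $\varphi$ is not log-concave. Let $\mathcal T\subset(0,\infty)$ be finite. There is a model with randomized treatment and bounded $\mu_0^*,\mu_1^*$ in which, for every $\tau\in\mathcal T$:*

- *$f_M$ is not a function of $G$;*
- *$(\mathrm{NIE},\mathrm{NIE}_\tau)$ takes every value in $\mathbb R^2$ as $\mu_1$ ranges over smooth compactly supported functions.*

*In this model a single such $\mu_1$ has $\mathrm{NIE}=0$ and $\mathrm{NIE}_\tau\ne0$ for all $\tau\in\mathcal T$.*

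Part (a) rests on the classical fact that log-concave location families preserve monotonicity (Karlin, 1968). For part (b), we arrange that the chain $K$, started near two atoms of the law of $S$, can make one long jump followed by a much longer one. The first jump determines which atom is favored. The second determines the direction in which the encoder separates the atoms. In two or more dimensions these directions can be made to conflict, which reverses the orientation of $G$ locally.

**Remark 4.3 (Tuning).** Bo et al. choose the weights by outcome prediction error among the treated. If $\theta_\tau\ne\theta_0$, then $\mu_1$ is not a function of $(f_X,G)$. At the population level, their criterion therefore prefers a lossless code when the grid supplies one. Part (b) shows that no finite grid of positive weights is guaranteed to supply one.

Theorem 4.2 does not say how large the bias is, and the folds in its proof may have small probability. The next result gives the size and direction of the bias. It allows nonlinear loadings and does not assume (4.1). Let $\Delta$ be the diameter of the support of $\mathbb E[\Phi(f_M)\mid V]$.

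**Theorem 4.4.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) If $|\mu_1(x,m)-\mu_1(x,m')|\le L_\mu\|\Phi(m)-\Phi(m')\|$ for all $x,m,m'$, then*
$$|\theta_\tau-\theta_0|\le\tau L_\mu\Delta .$$

*(b) Suppose $f_M$ is independent of $f_X$ given $A$. There is a number $c_\tau\in[1,1+\tau]$ such that*
$$\mathrm{NIE}_\tau=c_\tau\,\mathrm{NIE}$$
*whenever $\mu_1(x,m)=\alpha(x)+\beta(x)^\top\Phi(m)$ with $\alpha,\beta$ bounded. Moreover, $c_\tau=1$ if and only if $f_M$ is a function of $G$.*

*(c) Both upper bounds are sharp for every $\tau>0$. They are approached in scalar models $f_M=A+U$ with linear loadings, randomized treatment, a smooth noise density, and $\Pr(A=1\mid f_M)$ bounded away from $0$ and $1$ in each model.*

Classical measurement error in a scalar mediator attenuates the indirect effect in linear models (VanderWeele et al., 2012). In the setting of part (b), every loss of information caused by alignment inflates it. At $\tau=1$, an effect that is half mediated can be reported as almost fully mediated.

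Although no positive weight is safe for all models, small weights are safe for a given regular model.

**Proposition 4.5.** *In model (4.1), suppose that $\nabla\log\varphi$ is $L_\varphi$-Lipschitz, that the support of $S$ has diameter $\Delta_S<\infty$, and that $\|\Phi(m)-\Phi(m')\|\ge c_\Phi\|m-m'\|$. If*
$$\tau L_\varphi\Delta_S\Delta<4c_\Phi,$$
*then $G$ has a Lipschitz left inverse, and $\theta_\tau=\theta_0$.*

For linear loadings and $U\sim N(0,\sigma_U^2I)$, the condition reads $\tau<4\sigma_U^2/\Delta_S^2$. The guaranteed range narrows as the mediator becomes more predictable.

## 5 Examples

### 5.1 A Nonlinear Loading That Erases a Factor

With nonlinear loadings, alignment can remove a whole pathway from a linear structural equation with Gaussian noise. Let

$$B=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix},$$

and let $S\sim N(0,B(I-B)^{-1})$ be independent of a fair coin $A$. For $a\in\mathbb R^2$, put $f_X=S-aA$. Then $f_X$ is a normal mixture and the propensity score is logistic. Let

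$$f_M=aA+f_X+U,\qquad U\sim N(0,I_2),\qquad \mu_1(x,m)=\beta^\top m .$$

Writing $y=m_1/2+m_2/4$, define

$$\Phi(m)=(1+\tau)\,(m_1,\ m_1^2,\ m_1^3)-\tau\,\big(y,\ y^2+\tfrac32,\ y^3+\tfrac92y\big).$$

**Proposition 5.1.** *For every $\tau>0$, the map $\Phi$ has a smooth left inverse, but $G(m)=(m_1,m_1^2,m_1^3)$. Consequently*
$$\mathrm{NIE}=a_1\beta_1+a_2\beta_2,\qquad \mathrm{NIE}_\tau=a_1\beta_1 .$$

With $a=(1,1)$ and $\beta=(1,-2)$, an indirect effect of $-1$ is reported as $+1$, at every bottleneck width $k\ge3$. The loading is tuned to $\tau$. However, $\Phi\mapsto G$ is an $L_2$ contraction, so nearby loadings give nearby codes.

### 5.2 The Published Ablation Study

The ablation tables of Bo et al. suggest a bias that persists as the sample grows. For $p+q=1000$ and $n=800,1200,2000,3000$, their entries give $(\mathrm{RMSE}^2-\mathrm{SD}^2)^{1/2}=0.11,\,0.11,\,0.12,\,0.12$ with tuned alignment. Without alignment, the implied bias is below $0.04$. The table for $p+q=3000$ is similar, but the two larger settings are not. Their piecewise constant loadings fall outside Assumption 2.2, so these numbers motivate our question and do not test our theorems.

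## 6 Conclusion

Alignment replaces the loading function by its resolvent under the chain that resamples the mediator given treatment and covariates. With linear loadings and Gaussian-bounded additive noise, this is always lossless only for scalar log-concave noise. Its worst-case bias is linear in the weight. A tuning grid should therefore include an uncoupled candidate. One choice is to restrict $g_{XM}$ to constants. The proof of Theorem 3.2, with $V$ constant, then gives the lossless code $(1-s)\Phi+s\,\mathbb E\Phi$.

**Limitations and future work.** We study population near-minimizers under a Lipschitz bound, and not the output of a particular optimizer. The solution requires $k\ge r$. Narrower bottlenecks and other normalizations, such as whitening, lead to different problems. We have not classified noise laws with heavier tails. The inference theorems of Bo et al. are conditional on factor recovery and are not contradicted here.

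---

# Appendix

## A Related Work

**Learned Representations in Causal Inference.** The closest work is Bo et al. (2026), whose Proposition H.1 deduces factor recovery from an assumed stability inequality. Yadav et al. (2026) establish root-$n$ inference in linear latent models with uncoupled projections. Melnychuk et al. (2024) bound the bias of insufficient covariate codes. Cao (2026) shows that no objective depending only on covariates can certify sufficiency, and suggests that objectives involving the causal mechanisms may help. Our results concern such an objective, applied to the mediator. Here the supervision causes the loss of information, and capacity is not binding. The inflation in Theorem 4.4 resembles treatment leakage (Daoud et al., 2022), but it arises under positivity and from the penalty alone.

**Multi-View Autoencoders.** Wang et al. (2015) combine reconstruction with agreement between views. Lyu et al. (2022) prove identifiability for related criteria with invertibility imposed as a constraint. Zhan et al. (2026) regularize autoencoders to prevent collisions between codes. We determine when a finite agreement weight leaves the global optimum invertible.

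**Markov Operators.** The view of alignment as a Dirichlet form comes from contrastive learning (HaoChen et al., 2021; Johnson et al., 2023). Resolvent solutions of quadratic smoothing problems are standard (Zhou et al., 2004). We use both ideas in Theorem 3.2. We know of no earlier counterpart to Theorem 4.2(b) or Theorem 4.4.

## B Proof of Theorem 3.2

Write $g=g(M)$, $H=h(g)$ and $z_0=g_{XM}(A,g_X(X))$. Let $a=\mathbb E\|g-z_0\|^2$ and $\varsigma^2=\sigma^2/q$. We may assume that the loss is finite. A prime denotes evaluation at a copy of $(f_M,u_M)$ drawn conditionally independently given $V$. Set

$$\mathcal E(F)=\tfrac12\mathbb E\|F-F'\|^2=\mathbb E\|F-\mathbb E[F\mid V]\|^2 .$$

Given $(V,X)$, the point $z_0$ is fixed and the law of $M$ depends only on $V$. Since $h$ is 1-Lipschitz,

$$a\ge\mathcal E(g)\ge\mathcal E(H).\tag{B.1}$$

**Measurement noise.** We use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). If two Gaussian vectors have equal means, and all increments of the first have variance at most those of the second, then the first has expected maximum at most that of the second.

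Condition on $z_0$, which is independent of $u_M$, and apply this on finite sets increasing to a dense subset of $\mathbb R^k$. For $c>0$ and $N\sim N(0,I_k)$,

$$\mathbb E\sup_z\{2\langle u_M,h(z)-h(z_0)\rangle-c\|z-z_0\|^2\}\le\mathbb E\sup_z\{2\varsigma\langle N,z\rangle-c\|z\|^2\}=k\varsigma^2/c .$$

Taking $z=g$ and optimizing over $c$ gives $\mathbb E\langle u_M,H\rangle\le\varsigma\sqrt{ka}$.

**Lower bound.** Define $J(H)=\mathbb E\|\Gamma\Phi-H\|^2+\tau\mathcal E(H)$ and $J^*=J(\Gamma G)$. The number $J^*$ does not depend on $q$. Expand $J$ at $\Gamma G$ in a direction $F=F(f_M,u_M)$. The linear term is

$$2\,\mathbb E\big\langle\Gamma\{G-\Phi+\tau(G-KG)\},F\big\rangle,$$

which vanishes by (3.3). Hence $J(H)\ge J^*+\mathbb E\|H-\Gamma G\|^2$. Since $\mathcal L=\mathbb E\|\Gamma\Phi-H\|^2-2\mathbb E\langle u_M,H\rangle+\tau a$, we obtain

$$\mathcal L-J^*\ge\mathbb E\|H-\Gamma G\|^2+\tau\{a-\mathcal E(H)\}-2\varsigma\sqrt{ka}.\tag{B.2}$$

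**Upper bound.** An injective Borel map has a Borel inverse on its image. Approximate $G\circ\Phi^{-1}$ and $\mathbb E[G\mid V]$ in $L_2$ by bounded continuous functions $\tilde G$ and $\tilde\gamma$. Take

$$g=(\tilde G(\Gamma^\top M),0),\qquad h(z)=\Gamma z_{1:r},\qquad z_0=(\tilde\gamma(A,\zeta(g_X(X))),0).$$

Since $\Gamma^\top u_M\to0$ in $L_2$, the loss tends to $\mathbb E\|\Phi-\tilde G(\Phi)\|^2+\tau\mathbb E\|\tilde G(\Phi)-\tilde\gamma(V)\|^2$. This can be made arbitrarily close to $J^*$, so $\limsup(\inf\mathcal L)\le J^*$.

Along near-minimizers, $a$ is bounded, because $\mathcal L\ge\tau a-2\varsigma\sqrt{ka}$. Now (B.1) and (B.2) give $H-\Gamma G\to0$ in $L_2$ and $\mathcal E(g)-\mathcal E(H)\to0$.

**Rigidity.** The variable $\|g-g'\|^2-\|H-H'\|^2$ is nonnegative, and its mean tends to zero. Therefore

$$\|g-g'\|-\|G-G'\|\to0\quad\text{in probability}.\tag{B.3}$$

By positivity, the law of two independent copies of $f_M$ has a density with respect to the law of $(f_M,f_M')$. This density does not depend on $q$. So (B.3) also holds for independent observations.

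Let $\mathcal A$ be the affine hull of the support of $G$, viewed in $\mathbb R^k$, and let $r'$ be its dimension. With a fixed positive probability, $r'+1$ independent observations have $G$-values in a fixed compact set of affinely independent tuples. By Markov's inequality we can choose such observations, for each $q$, as anchors. We choose them so that (B.3) holds between anchors, and between each anchor and a fresh observation.

The distances between anchors determine their Gram matrix. After a rigid motion, their codes are therefore within $o(1)$ of their $G$-values. For a fresh observation, differences of squared distances to the anchors determine the projection of its code onto $\mathcal A$, which is thus $G+o_p(1)$. By Pythagoras' theorem, its distance from $\mathcal A$ is $o_p(1)$. This proves the convergence of the code.

In the noiseless case, $G\circ\Phi^{-1}$ and $\mathbb E[G\mid V]$ attain $J^*$. For any minimizer, the preceding argument holds with no error terms. ∎

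## C Proof of Theorem 4.2

Call the law $\Pi$ of $S$ the *design*, and put $W=-\log\varphi$. Then

$$KF(m)=\frac{\int\mathbb EF(v+U)\,\varphi(m-v)\,\Pi(dv)}{\int\varphi(m-v)\,\Pi(dv)},\qquad G(m)=(1-s)m+sKG(m).\tag{C.1}$$

The normalization of $\Pi$ is irrelevant. If $\Pi$ is finite with compact support, then $KG$ is bounded and continuously differentiable. We say that $G$ *folds* if there are disjoint nonempty open sets $O,O'$ and a diffeomorphism $T:O\to O'$ with $G\circ T=G$ on $O$.

### C.1 The scalar log-concave case

For $m'>m$, the ratio $\varphi(m'-v)/\varphi(m-v)$ is nondecreasing in $v$. So the law of $S$ given $f_M=m$ is stochastically increasing in $m$, and $K$ preserves nondecreasing functions. By (3.2), $G(m')-G(m)\ge(1-s)(m'-m)$. This proves (a).

### C.2 Choice of directions

Let $\Lambda(\xi)=\log\mathbb Ee^{-\xi\cdot U}$. Let $Z_\xi$ have density $\varphi(-z)e^{\xi\cdot z-\Lambda(\xi)}$, and put $b(\xi)=\mathbb EZ_\xi=\nabla\Lambda(\xi)$. The function $\Lambda$ is convex and $0\le\Lambda(\xi)\le C(1+\|\xi\|^2)$. Hence

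$$\|b(\xi)\|\le C(1+\|\xi\|).\tag{C.2}$$

Let $\omega$ be a unit vector and let $R\to\infty$. Since $\varphi>0$, for every fixed $x$,

$$\Pr(\omega\cdot Z_{R\omega}\le x)\le\frac{e^{-R}}{\Pr(-\omega\cdot U>x+1)}\to0 .$$

Also $\omega\cdot b(R\omega)\ge\Lambda(R\omega)/R\to\infty$.

Let $w$ range over the $2d$ signed coordinate vectors. For each $w$ and $R$, choose $R'>0$ with $\|b(R'w)\|=R^2$. By (C.2), $R'/R\to\infty$. Fix a sequence $R\to\infty$ along which $b(R'w)/R^2$ converges to a unit vector $b_w$ for every $w$.

Every $z$ satisfies $w\cdot z\ge\|z\|/\sqrt d$ for some $w$. So for each unit vector $\omega$ there are $w=w(\omega)$ and a further subsequence along which

$$\Pr\big(w\cdot Z_{R\omega}\ge\|Z_{R\omega}\|/\sqrt d\big)\ge\frac1{2d}.\tag{C.3}$$

**Lemma C.1.** *Under the hypothesis of Theorem 4.2(b), there are a unit vector $\omega$ and points $t,m_*$ such that, with $w=w(\omega)$,*

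$$\omega\cdot t>0,\qquad b_w\cdot\{\nabla W(m_*)-\nabla W(m_*-t)\}<0 .$$

*Proof.* Suppose not. If $d=1$, take $\omega=1$. Then $w=b_w=1$, so $W'$ is nondecreasing and $\varphi$ is log-concave, a contradiction.

If $d\ge2$, there are infinitely many unit vectors, so two distinct ones share the same $w$. Put $\psi=b_w\cdot\nabla W$. By continuity, $\psi(m+t)\ge\psi(m)$ for all $m$, and all $t$ in either of two distinct closed half-spaces bounded by hyperplanes through the origin. The sum of these half-spaces is $\mathbb R^d$, so $\psi$ is constant. Then $\log\varphi$ is affine along every line parallel to $b_w$, and $\varphi$ is not integrable. ∎

### C.3 Construction of a fold

**Lemma C.2.** *Under the hypothesis of Theorem 4.2(b), some compactly supported design makes $G$ fold for every $\tau\in\mathcal T$.*

*Proof.* Take $\omega,w,t,m_*$ from Lemma C.1, and let $R\to\infty$ along the subsequence in (C.3). Define

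$$\chi(m)=\frac{\varphi(m-t)}{\varphi(m)+\varphi(m-t)} .$$

Its logit is $W(m)-W(m-t)$, so $\alpha:=-b_w\cdot\nabla\chi(m_*)>0$.

For a threshold $B$, put $\epsilon_0=\Pr(\omega\cdot U>B)$ and $\epsilon_1=\Pr(\omega\cdot(t+U)>B)$. Choose $B>\omega\cdot m_*+2$ so that

$$\frac{s^2}{2d}\,\epsilon_1>\frac{\tau}{1-s}\,\epsilon_0\qquad\text{for all }\tau\in\mathcal T.\tag{C.4}$$

This is possible. If $\epsilon_1/\epsilon_0$ stayed bounded as $B\to\infty$, the tail of $\omega\cdot U$ would have an exponential lower bound, contrary to Assumption 4.1. Also choose $B_R\to\infty$ so slowly that $\|Z_{R\omega}\|/B_R\to\infty$ in probability.

**Step 1: An infinite design.** Let

$$\Pi(dv)=\delta_0(dv)+\delta_t(dv)+\Big\{e^{R(\omega\cdot v-B)-\Lambda(R\omega)}+e^{R'(w\cdot v-B_R)-\Lambda(R'w)}\Big\}dv .$$

Formula (C.1) still defines a Markov chain $m_0,m_1,\dots$. From state $m$, it selects a design point distributed as

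$$0,\qquad t,\qquad m+Z_{R\omega},\qquad\text{or}\qquad m+Z_{R'w},$$

with probabilities proportional to

$$\varphi(m),\qquad\varphi(m-t),\qquad\ell(m)=e^{R(\omega\cdot m-B)},\qquad\ell'(m)=e^{R'(w\cdot m-B_R)} .$$

It then adds an independent copy of $U$. Let $\eta(m)$ and $\eta'(m)$ be the probabilities of the last two choices.

The two atoms contribute at most

$$(\|m\|+\|t\|)\min\Big\{1,\frac{\varphi(m)+\varphi(m-t)}{\ell(m)}\Big\}$$

to the norm of the mean increment. This is $O(R)$ uniformly in $m$. Indeed, for $\|m\|\ge C'R$ with $C'$ large, the fraction is at most $Ce^{-c'\|m\|^2}$. Together with (C.2), this gives

$$\mathbb E_m[m_1]-m=\eta'(m)\,b(R'w)+O(R)$$

uniformly in $m$. Define $G$ by the series (3.2). Summation by parts yields

$$G(m)=m+y(m)\,b(R'w)+O(R),\qquad y=\sum_{j\ge0}s^{j+1}K^j\eta'.\tag{C.5}$$

Here $0\le y\le\tau$ and $y=s\eta'+sKy$.

**Step 2: The atoms separate in the direction $b_w$.** Pass to a subsequence along which $\mathbb Ey(U)\to y_0$ and $\mathbb Ey(t+U)\to y_1$, for every $\tau\in\mathcal T$. We claim that $y_1>y_0$.

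For fixed $m$ with $\omega\cdot m<B$, both $\eta(m)$ and $\eta'(m)$ tend to zero. Hence $\limsup y(m)\le s\max(y_0,y_1)$.

For fixed $m$ with $\omega\cdot m>B$, we have $\eta(m)\to1$. By (C.3) and the choice of $B_R$, with probability at least $1/(2d)-o(1)$ the next state satisfies

$$\|m_1\|\ge1,\qquad w\cdot m_1-B_R\ge\|m_1\|/(2\sqrt d).$$

On this event $\ell'(m_1)\ge e^{R'\|m_1\|/(2\sqrt d)}$, while the other three weights sum to at most $C+e^{R(\|m_1\|+|B|)}$. Since $R'/R\to\infty$, we have $\eta'(m_1)\to1$ uniformly on the event. Hence $\liminf y(m)\ge s^2/(2d)$.

Fatou's lemma, applied in both directions, gives

$$y_1\ge\frac{s^2}{2d}\,\epsilon_1,\qquad y_0\le s\max(y_0,y_1)+\tau\epsilon_0 .$$

If $y_0\ge y_1$, then $y_1\le y_0\le\tau\epsilon_0/(1-s)$, contradicting (C.4). This proves the claim. By (C.5), the vector $D=\mathbb EG(t+U)-\mathbb EG(U)$ satisfies

$$D/R^2\to(y_1-y_0)\,b_w .$$

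**Step 3: Orientation is reversed near $m_*$.** Let $\Omega$ be a ball centered at $m_*$, of radius at most one, on which $\|\nabla\chi-\nabla\chi(m_*)\|\le\alpha/4$. On $\Omega$ we have $\eta+\eta'=O(e^{-R})$. By (C.5), the mean of $G(m_1)$ under each of the four choices is $O(R^2)$. So (C.1) gives, uniformly for $m_*+z\in\overline\Omega$,

$$G(m_*+z)-G(m_*)=(1-s)z+sD\{\nabla\chi(m_*)\cdot z+\varepsilon(z)\}+o(1),\tag{C.6}$$

where $|\varepsilon(z)|\le\alpha\|z\|/4$.

Multiply $\varepsilon(z)$ and the $o(1)$ term by a parameter in $[0,1]$. For large $R$, the resulting homotopy has no zero on $\partial\Omega$. To see this, fix a sufficiently small $c_1>0$ and consider two cases.

- If the component of $z$ orthogonal to $D$ has norm at least $c_1\|z\|$, the expression has norm at least $(1-s)c_1\|z\|-o(1)$.
- Otherwise $|\nabla\chi(m_*)\cdot z|\ge\alpha\|z\|/2$, and the norm is at least $(s\alpha\|D\|/4-1)\|z\|-o(1)$.

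The linear map at the end of the homotopy has determinant $(1-s)^d\{1+\tau D\cdot\nabla\chi(m_*)\}$, which is negative for large $R$. Thus the Brouwer degree of $G$ on $\Omega$ at $z_*=G(m_*)$ is $-1$. Fix one $R$ for which this holds for every $\tau\in\mathcal T$.

**Step 4: Truncation.** Restrict $\Pi$ to the ball of radius $N$, and let $G_N$ be the resulting code. The new chain selects its design point from the old selection law conditioned on this ball. The two chains can therefore be coupled until the old one selects a point outside it.

Let $S_j^*$ be the largest norm among the first $j$ points selected by the old chain. The description in Step 1 gives $\mathbb E_m(S_j^*)^2\le C_R(\|m\|+j)^2$. Since $U$ is centered,

$$\|G_N(m)-G(m)\|\le2\sum_{j\ge1}s^j\,\mathbb E_m\big[S_j^*\mathbf 1\{S_j^*>N\}\big]=O(1/N)$$

uniformly on $\overline\Omega$. So for large $N$, the map $G_N$ also has degree $-1$ on $\Omega$ at $z_*$.

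On a sufficiently large ball its degree at $z_*$ is $+1$, because $G_N(m)-(1-s)m$ is bounded. By Sard's theorem there is a regular value near $z_*$. It has one preimage in $\Omega$ and another outside $\overline\Omega$. The inverse function theorem now shows that $G_N$ folds. ∎

### C.4 From a fold to a biased effect

Normalize the design $\Pi$ of Lemma C.2. Let $f_X=(S_0,S_1)\sim\Pi\otimes\Pi$, let $A$ be an independent fair coin, and set $\mu_a^*(f_X)=S_a$. Then $S\sim\Pi$. Fix $\tau\in\mathcal T$. Since $G$ folds and $f_M$ has a positive density, $f_M$ is not a function of $G$.

Write $\mathbb E_1$ for expectation given $A=1$, and put

$$\pi_2=\frac{\varphi(f_M-S_0)}{\varphi(f_M-S_1)},\qquad\bar\pi_2=\mathbb E_1[\pi_2\mid f_X,G].$$

A change of measure and the tower property give

$$\mathrm{NIE}=\mathbb E_1[(1-\pi_2)\mu_1],\qquad\mathrm{NIE}_\tau=\mathbb E_1[(1-\bar\pi_2)\mu_1].\tag{C.7}$$

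First, $\bar\pi_2\ne\pi_2$. Otherwise, for almost every $m\in O$, the ratios $\varphi(m-v_0)/\varphi(m-v_1)$ would be unchanged on replacing $m$ by $Tm$, for almost every $(v_0,v_1)$. The conditional laws of $S$ at $m$ and $Tm$ would agree, so $KG(m)=KG(Tm)$. Since $G(m)=G(Tm)$, equation (C.1) would force $m=Tm$, which is false.

Second, $\bar\pi_2\ne1$. Otherwise $G(v_0+U)$ and $G(v_1+U)$ would have the same law for almost every pair. Then $KG$ would be constant, and $G$ would be injective by (C.1).

Suppose now that $a(1-\pi_2)+a'(1-\bar\pi_2)=0$. Conditioning on $(f_X,G)$ gives $a'=-a$, and then $a=0$. The two functionals in (C.7) are thus integrals against linearly independent finite signed measures. Together they map the smooth compactly supported functions onto $\mathbb R^2$.

In particular, each $\mathrm{NIE}_\tau$ is a nonzero functional on the kernel of $\mathrm{NIE}$. A real vector space is not a finite union of proper subspaces, which gives the last assertion of the theorem. ∎

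## D Proof of Theorem 4.4

**Part (a).** Let $\mathcal C$ be the closed convex hull of the support of $\mathbb E[\Phi\mid V]$. It has diameter $\Delta$. For $j\ge1$, the function $K^j\Phi$ takes values in $\mathcal C$, and hence so does $KG$. By (3.3), outside a null set,

$$G(m)=G(m')\quad\Longrightarrow\quad\|\Phi(m)-\Phi(m')\|\le\tau\Delta .$$

So $|\mathbb E[\mu_1\mid A=1,f_X,G]-\mu_1|\le\tau L_\mu\Delta$ almost surely, in both arms by positivity. Averaging proves the bound.

**Part (b).** Let $\mathbb E_a$ denote expectation given $A=a$, and put $\rho=\Pr(A=1\mid f_M)$. Define

$$N(F)=\mathbb E_1F-\mathbb E_0F,\qquad N_\tau(F)=\mathbb E_1F-\mathbb E_0\,\mathbb E_1[F\mid G].$$

By conditional independence, $\mathrm{NIE}=\mathbb E[\beta]^\top N(\Phi)$ and $\mathrm{NIE}_\tau=\mathbb E[\beta]^\top N_\tau(\Phi)$.

Put $D=N(G)=N_\tau(G)$. Then $KG=\mathbb E_0G+D\rho$, so

$$\Phi=(1+\tau)G-\tau\,\mathbb E_0G-\tau D\rho .\tag{D.1}$$

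With $\kappa=N(\rho)\le1$ and $\kappa_\tau=N_\tau(\rho)$, this gives

$$N(\Phi)=\{1+\tau(1-\kappa)\}D,\qquad N_\tau(\Phi)=\{1+\tau(1-\kappa_\tau)\}D .$$

The claimed identity therefore holds with

$$c_\tau=1+\frac{\tau(\kappa-\kappa_\tau)}{1+\tau(1-\kappa)}.\tag{D.2}$$

Let $\bar\rho=\mathbb E[\rho\mid G]$. Bayes' rule gives $\mathbb E_1[\rho\mid G]=\mathbb E[\rho^2\mid G]/\bar\rho$ and $\mathbb E_0[\rho\mid G]=\mathbb E[\rho(1-\rho)\mid G]/(1-\bar\rho)$. Hence

$$\kappa-\kappa_\tau=\mathbb E_0\big\{\mathbb E_1[\rho\mid G]-\mathbb E_0[\rho\mid G]\big\}=\mathbb E_0\,\frac{\mathrm{Var}(\rho\mid G)}{\bar\rho(1-\bar\rho)}\in[0,1].$$

Thus $1\le c_\tau\le1+\tau$, and $c_\tau=1$ exactly when $\rho$ is a function of $G$. By (D.1) and the injectivity of $\Phi$, this happens exactly when $f_M$ is a function of $G$.

**Part (c).** Let $J$ be integer-valued with $\Pr(J=j)\propto e^{-|j|}$. Let $Z$ be independent of $J$, with a smooth symmetric density that is positive exactly on $(-\delta,\delta)$, where $2\delta<\min(1,\tau)$. Let $\varphi_0$ be the density of $(1+\tau)J+Z$. The supports of $\varphi_0$ and $\varphi_0(\cdot-1)$ are disjoint, whereas

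$$\varphi_0\le e\,\varphi_0(\cdot-1-\tau).\tag{D.3}$$

Let $\psi$ be the centered logistic density with scale $1+\tau$. Take a fair coin $A$ and $f_M=A+U$, where $U$ has density $(1-\varepsilon)\varphi_0+\varepsilon\psi$. Since $\varphi_0\le C\psi$, the function $\rho$ is bounded away from $0$ and $1$ for each $\varepsilon>0$.

Let $\varepsilon\to0$. Then $\rho\to0$ in $C^1$ on compact subsets of $\{\varphi_0>0\}$, and $\rho\to1$ in $C^1$ on compact subsets of $\{\varphi_0(\cdot-1)>0\}$. So $\kappa\to1$ and $D=\{1+\tau(1-\kappa)\}^{-1}\to1$.

By (D.1), $G$ is an invertible affine function of $f_M+\tau D\rho$. Change variables on finite unions of compact intervals and apply Scheffé's lemma. The law of $f_M+\tau D\rho$ converges in total variation to $\varphi_0$ in the control arm, and to $\varphi_0(\cdot-1-\tau)$ in the treated arm. By (D.3),

$$\mathbb E_0\,\mathbb E_1[1-\rho\mid G]\le e\,\mathbb E_1[1-\rho]+o(1)\to0 .$$

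Hence $\kappa-\kappa_\tau\to1$, and (D.2) gives $c_\tau\to1+\tau$. For $\mu_1(x,m)=m$ we have $L_\mu=\Delta=\mathrm{NIE}=1$, so the bound in (a) is approached as well. ∎

## E Proofs of Propositions 4.5 and 5.1

**Proposition 4.5.** The function $\gamma(S)=\mathbb E[G\mid S]=(1-s)\mathbb E[\Phi\mid S]+s\,\mathbb E[KG\mid S]$ takes values in the set $\mathcal C$ of Appendix D. Differentiating the formula for $K$ in (C.1) gives

$$\nabla KG(m)=\mathrm{Cov}\{\gamma(S),\nabla\log\varphi(m-S)\mid f_M=m\}.$$

A real variable with range of length $l$ has variance at most $l^2/4$. By Cauchy–Schwarz, $\|\nabla KG\|_{\rm op}\le L_\varphi\Delta_S\Delta/4$. Now (3.3) yields

$$(1+\tau)\|G(m)-G(m')\|\ge(c_\Phi-\tau L_\varphi\Delta_S\Delta/4)\,\|m-m'\| .$$

The inverse is therefore Lipschitz on the image of $G$, and it extends to a Lipschitz map on $\mathbb R^r$. ∎

**Proposition 5.1.** Given $f_M=m$, we have $S\sim N(Bm,B)$. So $K(m,\cdot)=N(Bm,I+B)$, whose first marginal is $N(y,3/2)$. It follows that

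$$K(m_1,m_1^2,m_1^3)=\big(y,\ y^2+\tfrac32,\ y^3+\tfrac92y\big).$$

Uniqueness in (3.3) identifies $G$. With $\delta=m_1-y$, direct expansion gives

$$\Phi_1=m_1+\tau\delta,\qquad\Phi_3-3\Phi_1\Phi_2+2\Phi_1^3=\tau(1+\tau)\big\{(1+2\tau)\delta^3+\tfrac92\delta\big\}.$$

The last expression is a diffeomorphism of $\mathbb R$ as a function of $\delta$. So $\Phi$ smoothly determines $\delta$, then $m_1$, and then $m_2$.

Finally, the coordinates of $U$ are independent, so

$$\mathbb E[Y\mid A=1,f_X,G]=\beta_1f_{M,1}+\beta_2(a_2+f_{X,2}).$$

Given $f_X$, the mean of this function differs between the arms by $a_1\beta_1$. The mean of $\beta^\top f_M$ differs by $a_1\beta_1+a_2\beta_2$. ∎
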